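\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\caC}{\mathcal{C}}
\newcommand{\caD}{\mathcal{D}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\caK}{\mathcal{K}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\caU}{\mathcal{U}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\err}{err}
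\DeclareMathOperator{\Var}{Var}

\title{Heavy Tails and the Detection of a Covariance Spike:\\ A Transition at Tail Index $8/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of a spike in the multiplicative model $Y=(I+\lambda uu^T)^{1/2}W$, where $W$ is an $M\times N$ matrix with i.i.d.\ entries from a regular symmetric density and $M/N\to d_0$. When all moments of the noise are finite, Jung, Chung, and Lee showed that an entrywise transformation lowers the threshold of principal component analysis to a smaller positive constant. We drop the moment assumption and allow all tests. We prove that a positive detection threshold exists if and only if $\p(|W_{11}|>t)=O(t^{-8/3})$. In that case we determine the threshold, which lies strictly below that of the transformed PCA unless the noise is Gaussian. If the tail is regularly varying with index $\alpha<8/3$, the critical signal-to-noise ratio is $N^{3/4-2/\alpha+o(1)}$. It tends to zero even when the variance and the Fisher information are both finite. On this scale we find the limit in law of the likelihood ratio and the exact optimal error, and we give linear-time tests that come arbitrarily close to that error.
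\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question about a high-dimensional sample is whether its coordinates share a common direction of variation. A standard model for this question is the rectangular matrix with spiked covariance, or \emph{multiplicative model},
\begin{equation}\label{eq:model}
Y=(I+\lambda uu^T)^{1/2}W=(I+\gamma uu^T)W,\qquad \lambda=2\gamma+\gamma^2 .
\end{equation}
Here $W$ is an $M\times N$ matrix with i.i.d.\ entries, $u\in\R^M$ is a unit vector, $\lambda$ is the signal-to-noise ratio (SNR), and $M/N\to d_0\in(0,\infty)$.

For Gaussian noise, principal component analysis (PCA) detects the spike when $\lambda>\sqrt{d_0}$ \cite{BBP}. Below this value no test detects a uniformly random spike reliably \cite{OMH}. For non-Gaussian noise, Jung, Chung, and Lee \cite{JCL} proved that PCA after an entrywise transformation succeeds above a smaller threshold, determined by $d_0$ and the Fisher information of the noise. They assume that all moments of the noise are finite, and they regard this assumption as technical. Their theorem leaves two questions.
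\begin{itemize}
\item For which noise distributions is there a positive threshold for reliable detection, and what is its value when all tests are allowed?
\item If there is no positive threshold, how small can a detectable SNR be, and what is the least error at that scale?
\end{itemize}

\subsection{Main contributions}

We assume that the noise has a symmetric density with a regular score function, and that the spike has the spherical or the Rademacher prior. We assume nothing about the moments of the noise.
\begin{itemize}
\item A positive threshold exists if and only if $t^{8/3}\p(|W_{11}|>t)$ is bounded. We then compute it (Theorem \ref{thm:dichotomy}).
\item If $t^{8/3}\p(|W_{11}|>t)\to\infty$, a test that runs in nearly linear time detects every fixed $\lambda>0$ (Theorem \ref{thm:KS}).
\item If the tail is regularly varying with index $\alpha<8/3$, we find the critical scale of $\lambda$, the limit of the likelihood ratio on that scale, and the limiting optimal error (Theorem \ref{thm:LR}). Linear-time tests approach this error (Theorem \ref{thm:test}).
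\end{itemize}
For Student's $t$ noise with $\alpha<8/3$ degrees of freedom, the critical SNR has exact order $N^{3/4-2/\alpha}$. This is $N^{-5/4}$ for Cauchy noise, $N^{-1/4}$ for $\alpha=2$, and $N^{-1/20}$ for $\alpha=5/2$. In the last case the variance and the Fisher information are finite, so the formula of \cite{JCL} would give a positive constant.

The exponent $8/3$ has a short heuristic explanation. The $j$-th column of the data is
\[
Y_j=W_j+p_ju,\qquad p_j=\gamma\langle u,W_j\rangle ,
\]
so the noise itself sets the amplitude of the signal. The largest entry of $W$ has size about $N^{2/\alpha}$, and in its column $|p_j|\approx\gamma N^{2/\alpha-1/2}$. The other entries of that column are shifted by about $p_j/\sqrt M$, with unknown signs. Such shifts change their distribution by about $p_j^2/M$, and $M$ observations reveal the change when $|p_j|\gg M^{1/4}$. This is the condition $\gamma\gg N^{3/4-2/\alpha}$, and the exponent is negative exactly when $\alpha<8/3$.

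Most of the work lies in showing that no test does better. The likelihood ratio does not factor over the entries of a column. Moreover, a rare column can contribute a factor of order $e^{c\sqrt N}$ to its second moment. We handle the first difficulty by an exact change of variables for two copies of the spike (Lemma \ref{lem:change}). For the second, we use a constraint on $\sum_jp_j^4$ that replaces exponential moments of $p_j$ by fourth moments (Proposition \ref{prop:second}).

\subsection{Related works}

Entrywise transformation by the score was introduced for spiked Wigner matrices in \cite{LKZ,PWBM}. It was extended to rectangular models in \cite{JCL}, which is the closest earlier work, and to spikes of finite rank in \cite{JCL2}. For Gaussian noise, the log likelihood ratio was shown to be asymptotically normal in \cite{OMH,EJ,BM}. For \emph{additive} models with non-Gaussian noise, this was proved in \cite{CLL} (Wigner) and \cite{CL} (rectangular), and efficient optimal tests were found in \cite{CHL}. We know of no published lower bound for the multiplicative model with non-Gaussian noise.

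In spectral problems, heavy tails are usually an obstacle. For tail index below $4$, the top eigenvalues follow the largest entries \cite{ABP}. Self-avoiding walks \cite{DHS} and entrywise transformations \cite{Fel} restore constant thresholds in additive models. In the model \eqref{eq:model}, large entries help instead. A related effect in fixed dimension is the super-efficient estimation of a mixing matrix from sources of infinite variance \cite{SYM}. Here the gain already appears at finite variance. The index $8/3$ also occurs in a different problem, the fluctuation of the smallest sample eigenvalue \cite{BLX}.

Our proofs use three known ideas. The first is the second moment method conditioned on an event that involves both the spike and the noise, as in \cite{PWBM}. The second is to identify a likelihood ratio by matching its second moment with that of finitely many statistics, as in small subgraph conditioning \cite{Jan}. The third is testing by weighted cycle counts \cite{MNS,BM}. For light tails, the matrix $Y$ and its entrywise score act as two views of one spike. Gains from combining two views are known in Gaussian models \cite{Li,DHL}.

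\subsection{Organization of the paper}

Section \ref{sec:prelim} defines the model and recalls the theorem of \cite{JCL}. Section \ref{sec:I} treats reliable detection, and Section \ref{sec:II} treats weak detection under heavy tails. Section \ref{sec:concl} lists what remains open. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definition of the model}

Let $w$ denote a random variable with the noise density $g$.

\begin{assump}\label{ass}
The density $g$ is positive, even, and $C^5$. With $h=-g'/g$ and
\[
\caE_r(x)=1+\max_{0\le k\le4}\ \sup_{|t|\le r}|h^{(k)}(x+t)|,
\]
the random variable $\caE_2(w)$ has finite moments of all orders.
\end{assump}

This holds for the noise allowed in \cite{JCL}, where $h$ and its derivatives are polynomially bounded and $w$ has all moments. It also holds whenever $h,\dots,h^{(4)}$ are bounded, and hence for every Student distribution. We set
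\[
F=\E\,h(w)^2,\qquad J=\E\Big(\frac{g''(w)}{g(w)}\Big)^2 .
\]
Both constants are finite and positive. Rescaling the data does not change the testing problem. We therefore omit the customary factor $N^{-1/2}$, and we take $\E w^2=1$ whenever the variance is finite. Then $F\ge1$, with equality only for the Gaussian density.

\begin{defn}[Testing problem]
Let $W$ be an $M\times N$ matrix with i.i.d.\ entries of density $g$. Under $\bH_0$ we observe $Y=W$. Under $\bH_1$ we observe \eqref{eq:model}, where $u$ is independent of $W$ and has law $\pi$. The prior $\pi$ is uniform on the unit sphere (spherical) or on $\{\pm M^{-1/2}\}^M$ (Rademacher). Accordingly, $\nu$ denotes $\caN(0,1)$ or the uniform law on $\{\pm1\}$.
\end{defn}

Assumption \ref{ass} is in force throughout, and $M=M(N)$ satisfies $M/N\to d_0\in(0,\infty)$. The SNR $\lambda>0$ may depend on $N$ unless it is said to be fixed. We write
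\[
\gamma=\sqrt{1+\lambda}-1,\qquad \kappa=\frac{\gamma}{1+\gamma},\qquad b=\frac{M^{3/4}}{\gamma}.
\]
An entry of size $b$ produces an amplitude $p_j$ of the critical order $M^{1/4}$.

\subsection{Principal component analysis}

Suppose that all moments of $w$ are finite and that $h$ and its derivatives are polynomially bounded. The theorem of \cite{JCL} for the multiplicative model states that, after the best entrywise transformation, the top sample eigenvalue leaves the bulk if $\lambda_g>\sqrt{d_0}$ and stays at the edge if $\lambda_g<\sqrt{d_0}$. The effective SNR is
\begin{equation}\label{eq:lambdag}
\lambda_g=\gamma+\frac{\gamma^2F}{2}+\frac{\gamma}{2}\sqrt{4F+4\gamma F+\gamma^2F^2}.
\end{equation}

\subsection{Likelihood ratio}

Let $\p_0$ and $\p_1$ be the laws under the two hypotheses, and let $\p_u$ be the law under $\bH_1$ given $u$. Since $(I+\gamma uu^T)^{-1}=I-\kappa uu^T$, the likelihood ratio is
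\begin{equation}\label{eq:LR}
L=\int L_u\,\dd\pi(u),\qquad L_u=\prod_{j=1}^N\ell_u(Y_j),\qquad
\ell_u(y)=\frac1{1+\gamma}\prod_{i=1}^M\frac{g(y_i-\kappa\langle u,y\rangle u_i)}{g(y_i)} .
\end{equation}
By the Neyman--Pearson lemma, the least possible sum of the Type-I and Type-II errors is
\[
\err_N=\E_0\min(L,1).
\]
Detection is \emph{reliable} if $\err_N\to0$. The law $\p_1$ is \emph{contiguous} to $\p_0$ if $\p_0(A_N)\to0$ implies $\p_1(A_N)\to0$ for all events $A_N$ determined by $Y$. Contiguity implies $\liminf\err_N>0$.

\section{Main Result I - Reliable Detection}\label{sec:I}

\subsection{The detection threshold}

For noise of unit variance, define
\begin{equation}\label{eq:Theta}
\Theta=(2\gamma+\gamma^2F)^2+2\gamma^2(F-1)=2\gamma^2(1+F)+4\gamma^3F+\gamma^4F^2 .
\end{equation}

\begin{thm}\label{thm:dichotomy}
Let $\lambda>0$ be fixed.
\begin{enumerate}
\item[(a)] Suppose that $t^{8/3}\p(|w|>t)$ is unbounded. Then $\liminf\err_N=0$. If $t^{8/3}\p(|w|>t)\to\infty$, then $\err_N\to0$.
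\item[(b)] Suppose that $t^{8/3}\p(|w|>t)$ is bounded. If $\Theta<d_0$, then $\p_1$ is contiguous to $\p_0$. If $\Theta>d_0$, then $\err_N\to0$, and for each $\epsilon>0$ some polynomial-time test has error at most $\epsilon+o(1)$.
\end{enumerate}
In particular, $\liminf\err_N>0$ holds for some $\lambda>0$ if and only if $\p(|w|>t)=O(t^{-8/3})$.
\end{thm}

\begin{rem}\label{rem:compare}
The number $\lambda_g$ in \eqref{eq:lambdag} is the positive root of $x^2-(2\gamma+\gamma^2F)x-\gamma^2(F-1)$, and $\Theta$ is the sum of the squares of the two roots. Thus
\[
\Theta=\lambda_g^2+\frac{\gamma^4(F-1)^2}{\lambda_g^2}.
\]
So the condition $\Theta>d_0$ is strictly weaker than $\lambda_g>\sqrt{d_0}$ for every non-Gaussian noise. When $\E w^4<\infty$, our test in (b) works for every sequence of unit spikes with $\|u\|_\infty\to0$.
\end{rem}

For Student noise, the threshold is positive at $\alpha=8/3$ and equals zero for every $\alpha<8/3$.

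\subsection{A test for heavy-tailed noise}

Let $\Phi$ be the distribution function of $w$, and let $j_*$ be the column that contains the largest $|Y_{ij}|$. Define
\[
D_j=\sqrt M\,\sup_x\Big|\frac1M\sum_{i=1}^M\one\{Y_{ij}\le x\}-\Phi(x)\Big|,\qquad
T=D_{j_*}+\frac1N\sum_{j=1}^Ne^{D_j}.
\]
The statistic $T$ does not involve $\lambda$ or the prior. It is computed in $O(MN\log M)$ operations.

\begin{thm}\label{thm:KS}
There is an absolute constant $C$ such that $\limsup\p_0(T>t)\le C/t$ for all $t>0$. If
\begin{equation}\label{eq:super}
MN\,\p(|w|>Rb)\to\infty\quad\text{for every fixed }R>0,
\end{equation}
then $T\to\infty$ in probability under $\bH_1$. Hence the test that rejects $\bH_0$ when $T>t_N$ is reliable if $t_N\to\infty$ slowly enough.
\end{thm}

Theorem \ref{thm:KS} and the detection statements in Theorem \ref{thm:dichotomy} are proved in Appendix \ref{app:detect}. Contiguity is proved in Appendices \ref{app:second} and \ref{app:contig}.

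\section{Main Result II - Weak Detection}\label{sec:II}

In this section the tail is regularly varying with index $\alpha\in(0,8/3)$. That is, $\p(|w|>st)/\p(|w|>t)\to s^{-\alpha}$ as $t\to\infty$, for every $s>0$. Define $a_N$ and $\tau_N$ by
\[
MN\,\p(|w|>a_N)=1,\qquad \tau_N=\frac{a_N}{b}=\frac{\gamma a_N}{M^{3/4}} .
\]
Then $a_N=N^{2/\alpha+o(1)}$. If $\tau_N$ is bounded, then $\gamma\to0$ and $\lambda\sim2\tau_NM^{3/4}/a_N$.

\subsection{The limit of the likelihood ratio}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and let $\sigma_1,\sigma_2,\dots$ be an independent i.i.d.\ sequence with law $\nu$. For $\tau\ge0$, put
\[
\xi_l=\tau\Gamma_l^{-1/\alpha},\qquad v_l=\xi_l\sigma_l,\qquad
\mu_{ll}=\frac{\sqrt J}{2}v_l^2,\qquad \mu_{lm}=Fv_lv_m\quad(l<m).
\]
In the limiting problem one observes $(\xi_l)$ and an array $(Z_{lm})_{l\le m}$. Under $\Q_0$, the $Z_{lm}$ are i.i.d.\ standard Gaussian and independent of $(\xi,\sigma)$. Under $\Q_1$, the same is true of $Z_{lm}-\mu_{lm}$. The likelihood ratio of $\bT_n=(\xi_l,Z_{lm})_{l\le m\le n}$ is
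\begin{equation}\label{eq:Lambda}
\Lambda_n=\Lambda_n(\bT_n)=\E_\sigma\exp\Big(\sum_{l\le m\le n}\big(\mu_{lm}Z_{lm}-\tfrac12\mu_{lm}^2\big)\Big),
\end{equation}
where $\E_\sigma$ averages over $\sigma$ only. Under $\Q_0$ this is a nonnegative martingale. Let $\Lambda$ be its almost sure limit, and set
\[
e(\tau)=\E_{\Q_0}\min(\Lambda,1).
\]

\begin{thm}\label{thm:LR}
Suppose that the tail of $w$ is regularly varying with index $\alpha\in(0,8/3)$.
\begin{itemize}
\item If $\tau_N\to\tau\in[0,\infty)$, then $L\Rightarrow\Lambda$ under $\bH_0$, where $\E_{\Q_0}\Lambda=1$, and $\err_N\to e(\tau)$.
\item If $\tau_N\to\infty$, then $\err_N\to0$.
\end{itemize}
Moreover, $e(0)=1$, $0<e(\tau)<1$ for $\tau>0$, and $e(\tau)\to0$ as $\tau\to\infty$.
\end{thm}

Thus no test beats a random guess when $\lambda\ll M^{3/4}/a_N$, and detection is reliable when $\lambda\gg M^{3/4}/a_N$. In contrast to Theorem \ref{thm:dichotomy}(b), detection is not reliable at any finite value of $\tau$.

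\subsection{An asymptotically optimal test}

Let $(k_l,j_l)$ be the position of the $l$-th largest $|Y_{ij}|$. For $l<m$, define
\begin{equation}\label{eq:stat}
\xi^N_l=\frac{|Y_{k_lj_l}|}{b},\qquad
Z^N_{ll}=\frac1{\sqrt{JM}}\sum_{i=1}^M\frac{g''(Y_{ij_l})}{g(Y_{ij_l})},\qquad
Z^N_{lm}=\frac1{F\sqrt M}\sum_{i=1}^Mh(Y_{ij_l})h(Y_{ij_m}),
\end{equation}
and let $\bT_n^N=(\xi_l^N,Z^N_{lm})_{l\le m\le n}$.

\begin{algorithm}[ht]
\caption{Test based on the columns with the largest entries}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} data $Y$, density $g$, law $\nu$, SNR $\lambda$, integer $n$
\STATE Locate the $n$ entries of $Y$ that are largest in absolute value
\STATE Compute $\bT_n^N$ from \eqref{eq:stat}
\STATE Reject $\bH_0$ if and only if $\Lambda_n(\bT_n^N)>1$
\end{algorithmic}
\end{algorithm}

For fixed $n$, Algorithm \ref{alg} needs $O(MN)$ operations and one $n$-dimensional integral.

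\begin{thm}\label{thm:test}
In the setting of Theorem \ref{thm:LR}, let $\tau_N\to\tau\in(0,\infty)$. The error of Algorithm \ref{alg} converges to $e_n(\tau)=\E_{\Q_0}\min(\Lambda_n,1)$, and $e_n(\tau)$ decreases to $e(\tau)$ as $n\to\infty$.
\end{thm}

Up to an arbitrarily small loss, a bounded number of columns therefore carries all the information about the presence of the spike. Both theorems are proved in Appendix \ref{app:limit}.

\section{Conclusion and Future Works}\label{sec:concl}

In the multiplicative model, the detection threshold is a positive function of the Fisher information exactly when the noise has a weak moment of order $8/3$. For regularly varying tails of smaller index, the critical SNR vanishes polynomially, and the optimal error is governed by the extreme entries.

We have not treated the case $\Theta=d_0$, nor identified the limit of the likelihood ratio in Theorem \ref{thm:dichotomy}(b). At $\alpha=8/3$ we expect both the extreme columns and the bulk to contribute to that limit. Our lower bounds cover two priors, and our tests use the density $g$. The estimation of $u$ under heavy tails is a separate question.

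\appendix

\section{Standard tools}\label{app:tools}

Constants $C,c>0$ do not depend on $N$. They may depend on $g$, $d_0$, and a fixed $\lambda$ or $\tau$. Other dependence is shown by subscripts. We write ``w.h.p.'' for ``with probability tending to one''.

\paragraph{The priors.} Let
\[
\caU=\Big\{u:\ \|u\|=1,\ \ \|u\|_\infty\le M^{-1/2}\log M,\ \ \sum_iu_i^8\le106M^{-3}\Big\}.
\]
Then $\pi(\caU)\to1$. For $u\in\caU$, H\"older's inequality gives $\sum_i|u_i|^k\le CM^{1-k/2}$ for $2\le k\le8$. The Paley--Zygmund inequality shows that $Mu_i^2\ge1/2$ for at least $cM$ indices.

Let $u,u'$ be independent with law $\pi$, and let $\rho=\langle u,u'\rangle$. The even moments of $\sqrt M\rho$ are at most those of a standard Gaussian, so
\begin{equation}\label{eq:overlap}
\E\,e^{\theta M\rho^2/2}\le(1-\theta)^{-1/2}\qquad(0\le\theta<1).
\end{equation}
The variable $\sqrt M\rho$ and any fixed number of coordinates of $\sqrt Mu$ and $\sqrt Mu'$ converge jointly to independent variables, with laws $\caN(0,1)$ and $\nu$. Also $M\sum_iu_i^2u_i'^2\to1$ and $M\sum_iu_i^3u_i'\to0$ in probability. For the spherical prior these facts follow by normalizing Gaussian vectors.

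\paragraph{The noise.} If $f$, $f'$, and $hf$ are integrable against $g$, then $\E[hf]=\E f'$. Hence $\E h'=F$, $\E h^4=3\E[h^2h']$, and $\E[h^2h']=\E h'^2+\E h'''$. Since $g''/g=h^2-h'$, we get $J=2\E h'^2+\E h'''$, that is,
\begin{equation}\label{eq:beta}
\beta:=\frac12\Var h'(w)+\frac14\E h'''(w)=\frac J4-\frac{F^2}2 .
\end{equation}
Put $C_0=2\E\,\caE_2(w)^2$. Markov's inequality with high moments and a union bound show that, w.h.p.,
\begin{equation}\label{eq:env}
\max_{i,j}\caE_2(W_{ij})\le N^{0.01},\qquad \max_j\sum_i\caE_2(W_{ij})^2\le C_0M .
\end{equation}

\paragraph{Large entries.} Let $W_{(1)}>W_{(2)}>\cdots$ be the ordered values of $|W_{ij}|$. For a regularly varying tail of index $\alpha$ we use two classical facts \cite{Res}. First, $(W_{(l)}/a_N)_{l\le n}\Rightarrow(\Gamma_l^{-1/\alpha})_{l\le n}$ for each $n$. Second, by Karamata's theorem,
\begin{equation}\label{eq:karamata}
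\E[|w|^r;|w|\le t]\sim\frac{\alpha}{r-\alpha}\,t^r\,\p(|w|>t)\qquad(r>\alpha,\ t\to\infty).
\end{equation}
The next lemma needs no tail assumption.

\begin{lem}\label{lem:couple}
Fix $n$, and let $(k_l,j_l)$ be the position of $W_{(l)}$. On an extended probability space there is an $M\times n$ matrix $\wt W$ with i.i.d.\ entries of density $g$ that is independent of $u$ and of the positions and values of the $n$ largest entries, and has the following property. W.h.p., the $k_l$ are distinct, the $j_l$ are distinct, and $W_{ij_l}=\wt W_{il}$ for all $l\le n$ and $i\ne k_l$.
\end{lem}

\begin{proof}
The positions are uniformly distributed, so their rows and columns are distinct w.h.p. Given the $n$ largest entries, the others are i.i.d.\ with the law of $w$ conditioned on $|w|<W_{(n)}$. The total variation distance between this law and $g$ is the tail probability at $W_{(n)}$. This is the $n$-th smallest of $MN$ uniform variables, so its mean is $n/(MN+1)$. Couple the fewer than $nM$ entries in question one at a time.
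\end{proof}

\section{Proofs of the detection results}\label{app:detect}

\subsection{Proof of Theorem \ref{thm:KS}}

Under $\bH_0$, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} gives $\p_0(D_j>t)\le2e^{-2t^2}$. Changing one entry changes $D_j$ by at most $M^{-1/2}$. By Lemma \ref{lem:couple}, the same bound therefore holds asymptotically for $D_{j_*}$. Markov's inequality for the average of $e^{D_j}$ now proves the first claim.

Under $\bH_1$ we may assume $u\in\caU$. Put
\[
\Delta_j=\sup_{p,x\in\R}\frac1{\sqrt M}\Big|\sum_i\big(\one\{W_{ij}+pu_i\le x\}-\Phi(x-pu_i)\big)\Big| .
\]
Given $u$, this is the supremum of an empirical process of the independent points $(W_{ij},u_i)$ over half-planes. Half-planes have VC dimension $3$, so symmetrization and chaining give $\E[\Delta_j\mid u]\le C$. The bounded differences inequality then gives $\p(\Delta_j>C+t\mid u)\le e^{-2t^2}$; see \cite[Chapters 6 and 13]{BLM}. Hence $\max_j\Delta_j=O_\p(\sqrt{\log N})$ and $N^{-1}\sum_j\Delta_j\le C+o_\p(1)$. If $(k_1,j_1)$ is the position of $W_{(1)}$, Lemma \ref{lem:couple} also gives $\Delta_{j_1}=O_\p(1)$.

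Since $\|g'\|_1=\E|h|<\infty$, the density $g$ is bounded. Integration by parts gives
\[
\|g'\|_1\sup_x\Big|\frac1M\sum_i\Phi(x-pu_i)-\Phi(x)\Big|
\ge\frac1M\sum_i\E[g(w)-g(w+pu_i)]
=\frac1{2M}\sum_i\|g-g(\cdot+pu_i)\|_2^2 .
\]
We have $\|g-g(\cdot+s)\|_2^2\ge c\min(s^2,1)$. For small $s$ this follows from Fatou's lemma. Elsewhere the left side is continuous and positive, and it tends to $2\|g\|_2^2$ at infinity. As $Mu_i^2\ge1/2$ for $cM$ indices, we obtain
\begin{equation}\label{eq:drift}
D_j\ge c\min\big(p_j^2/\sqrt M,\sqrt M\big)-\Delta_j .
\end{equation}

Fix a large $R$ and put $\epsilon(u)=\p(|p_1|>RM^{1/4}\mid u)$. We consider three cases. In each, the conclusion holds outside an event of probability $o(1)$.

\emph{Case 1: $\epsilon(u)>1/R$.} By \eqref{eq:drift} and the law of large numbers, $T\ge N^{-1}\sum_jD_j\ge cR-2C$.

\emph{Case 2: $\max_j|p_j|>M^{1/4}\log N$.} Some $D_j$ exceeds $\frac c2\log^2N$, so $T\ge N$.

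\emph{Case 3: neither holds.} Then $\max_{i,j}|Y_{ij}-W_{ij}|\le M^{-1/5}$. Given $W_{(2)}=a$, the density of $W_{(1)}$ is proportional to $g$ on $(a,\infty)$. By \eqref{eq:env} we may assume $\caE_2(a)\le N^{0.01}$. Then $g(x)/g(a)\in[1/e,e]$ on $[a,a+N^{-0.01}]$, and the conditional probability that $W_{(1)}-a\le2M^{-1/5}$ is $O(N^{0.01}M^{-1/5})$. Thus $j_*=j_1$. Next,
\[
p_{j_1}=\gamma u_{k_1}W_{k_1j_1}+\gamma\sum_{i\ne k_1}u_i\wt W_{i1}.
\]
The first term has absolute value $M^{1/4}|\sqrt Mu_{k_1}|\,W_{(1)}/b$. This is much larger than $M^{1/4}$ in probability, by \eqref{eq:super} and $\nu(\{0\})=0$. Adding the independent symmetric variable $\gamma u_{k_1}\wt W_{k_11}$ to the second term produces a copy of $p_1$. So the second term exceeds $RM^{1/4}$ in absolute value with conditional probability at most $2\epsilon(u)\le2/R$. Outside that event, \eqref{eq:drift} gives $D_{j_*}\to\infty$.

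Altogether, $\limsup\p_1(T<cR-2C)\le2/R$. Let $R\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:dichotomy}(a)}

For fixed $\lambda$ we have $MN\asymp b^{8/3}$. So $t^{8/3}\p(|w|>t)\to\infty$ implies \eqref{eq:super}. Suppose only that $c_k=t_k^{8/3}\p(|w|>t_k)\to\infty$ along some sequence $t_k$. Then $t_kc_k^{-1/4}\ge t_k^{1/3}\to\infty$, and we choose $N_k$ for which $b\asymp t_kc_k^{-1/4}$. Along $N_k$ we have $b=o(t_k)$ and $MN\,\p(|w|>t_k)\asymp c_k^{1/3}$. Thus \eqref{eq:super} holds along $N_k$, and the proof above applies to this subsequence. \qed

\subsection{Proof of Theorem \ref{thm:dichotomy}(b) for $\Theta>d_0$}

Let $\caK_*(x,y)=\gamma\big(xh(y)+h(x)y\big)+\gamma^2h(x)h(y)$. Since $\E[wh(w)]=1$, its squared norm in $L^2(g\otimes g)$ is $\Theta$. By approximation, there is a symmetric $\caK\in C_c^\infty(\R^2)$, odd in each variable, such that
\[
\chi:=\langle\caK,\caK_*\rangle>\sqrt{d_0}\,\|\caK\| .
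\]
For a fixed $k\ge3$, define
\[
\mathrm{Cyc}_k=N^{-k}\sum\prod_{l=1}^k\caK(Y_{i_lj_l},Y_{i_{l+1}j_l}),\qquad i_{k+1}=i_1 ,
\]
where the sum runs over distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$.

Fix $u\in\caU$ and condition on $\max|W_{ij}|\le RM^{3/4}$. This event has probability at least $1-CR^{-8/3}$. The entries remain i.i.d.\ and symmetric, with variance $1+o(1)$ and fourth moment at most $C_RM$. If $x$ is a column of $W$, every partial sum $\zeta$ of $\sum_iu_ix_i$ therefore has $\E\zeta^4\le C_R$. We use only this bound and $\|u\|_\infty\to0$, which also proves the last claim of Remark \ref{rem:compare}.

\emph{Moments in one column.} Let $y=x+\gamma\langle u,x\rangle u$. For an edge $e=\{i,i'\}$ write $\caK_e=\caK(y_i,y_{i'})$. We claim that, uniformly in the edges,
\begin{equation}\label{eq:edge}
\E\caK_e=u_iu_{i'}(\chi+o(1)),\qquad \E\caK_e^2=\|\caK\|^2+o(1),\qquad
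|\E\caK_e\caK_{e'}|\le C_{R,\caK}\prod_{a\in e\triangle e'}|u_a| .
\end{equation}
Each expectation is that of some $f\in C_c^\infty(\R^I)$, where $I$ is a set of at most four rows. Put $\zeta=\sum_{a\notin I}u_ax_a$ and
\[
\Psi(t)=\E f\big(x_I+\gamma(\langle t,x_I\rangle+\zeta)\,t\big),\qquad t\in\R^I,\quad\|t\|\le1 .
\]
The expectation in question is $\Psi(u_I)$. When the argument of $f$ lies in its support, $\|x_I\|\le C_\caK(1+|\zeta|)$. Hence the derivatives of $\Psi$ up to order four are bounded by $C_\caK\E(1+|\zeta|)^4$. If $f$ is odd in the coordinate $a$, then $\Psi$ is odd in $t_a$, as one sees by flipping the sign of $x_a$. Integrating the mixed derivative in the odd coordinates gives the third bound. The second follows from $\Psi(u_I)=\Psi(0)+o(1)$. For the first, $\Psi(u_I)=u_iu_{i'}(\partial_i\partial_{i'}\Psi(0)+o(1))$, and integration by parts gives
\[
\partial_i\partial_{i'}\Psi(0)=\E\big[\gamma x_{i'}\partial_1\caK+\gamma x_i\partial_2\caK+\gamma^2\zeta^2\partial_1\partial_2\caK\big]=\chi+o(1).
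\]

\emph{Mean and variance.} The columns are independent, so \eqref{eq:edge} gives $\E\,\mathrm{Cyc}_k=\chi^k+o(1)$. In $\E\,\mathrm{Cyc}_k^2$, pairs of cycles with no common column contribute $\chi^{2k}+o(1)$.

Consider a pattern of coincidences in which $n\ge1$ edges of the first cycle share their column with an edge of the second. By \eqref{eq:edge}, each row $a$ that occurs carries a weight $1$, $u_a^2$, or $u_a^4$. The weight is $1$ only if both edges at $a$ in the first cycle share their columns with edges at $a$ in the second. If $z$ rows have weight $1$, the pattern contributes $O(N^{z-n})$. A nonempty proper set of edges of a cycle has fewer interior vertices than edges. Thus $z<n$ unless $z=n=k$. In that case the two cycles coincide, which happens for $2k$ patterns. Therefore
\[
\Var\mathrm{Cyc}_k=2k\,(d_0\|\caK\|^2)^k+o(1).
\]
Under $\bH_0$, the same count gives mean zero and the same variance.

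Reject $\bH_0$ when $\mathrm{Cyc}_k>\chi^k/2$. By Chebyshev's inequality, after letting $R\to\infty$, the error is at most $16k(d_0\|\caK\|^2/\chi^2)^k+o(1)$. The first term tends to zero as $k\to\infty$. The test takes $N^{O(k)}$ operations. \qed

\section{The second moment of the likelihood ratio}\label{app:second}

We treat two regimes together.
\begin{enumerate}
\item[(I)] $\lambda$ is fixed and $\p(|w|>t)=O(t^{-8/3})$.
\item[(II)] The tail is regularly varying with index $\alpha<8/3$, and $\tau_N\to\tau<\infty$.
\end{enumerate}
In both regimes, $b\to\infty$ and $\p(|w|>\delta b)=O(N^{-2})$ for each fixed $\delta>0$. Put
\[
m_2=\gamma^2\E[w^2\caE_2(w);|w|\le2\delta b],\qquad m_4=\frac{\gamma^4}M\E[w^4;|w|\le2\delta b],\qquad \bar m=m_2^2+m_4 .
\]
These quantities are bounded for each fixed $\delta>0$, and
\begin{equation}\label{eq:m}
m_2\le C\ \text{ in (I)},\qquad m_2\to0\ \text{ in (II)},\qquad \limsup_Nm_4\le C\delta^{4/3}\ \text{ for }\delta<1 .
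\end{equation}
In (I), this follows from H\"older's inequality and $\E[w^4;|w|\le t]\le Ct^{4/3}$. In (II), choose $r$ with $\max(\alpha,2)<r<8/3$. By H\"older's inequality and \eqref{eq:karamata},
\[
m_2\le CM^{3/2}\big(\E[|w/b|^r;|w|\le2\delta b]\big)^{2/r}=O(M^{3/2-4/r})\to0 .
\]
Also $m_4=M^2\E[(w/b)^4;|w|\le2\delta b]\le C\delta^{4-\alpha}+o(1)$, and $4-\alpha>4/3$.

\subsection{The good event}

Given $(u,Y)$, put $W=(I-\kappa uu^T)Y$ and $p_j=\kappa\langle u,Y_j\rangle=\gamma\langle u,W_j\rangle$. Under $\p_u$ this agrees with the earlier notation. Let
\[
S^N_\delta(u,W)=\sum_{i,j:\,|W_{ij}|>\delta b}\big|\sqrt Mu_iW_{ij}/b\big|^3 .
\]
Fix $R>1$, $\delta\in(0,1)$, and an integer $K$. Let $r_\delta=1/\delta$ in (I) and $r_\delta=0$ in (II). Let $\Omega$ be the set of pairs $(u,Y)$ that satisfy the following conditions.
\begin{enumerate}
\item[($\Omega1$)] $u\in\caU$, and \eqref{eq:env} holds.
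\item[($\Omega2$)] $\max_j|p_j|\le RM^{1/4}$.
\item[($\Omega3$)] At most $K$ entries have $|W_{ij}|>\delta b/2$.
\item[($\Omega4$)] $\sum_jp_j^4\,\one\{|p_j|>r_\delta,\ \|W_j\|_\infty\le2\delta b\}\le\delta M$.
\item[($\Omega5$)] In regime (II) only: $S^N_{\delta/2}(u,W)\le R$.
\end{enumerate}
Define $\wh L_u=L_u\one_\Omega(u,Y)$ and $\wh L=\int\wh L_u\,\dd\pi(u)$. Then $\E_0|L-\wh L|=\p_1(\Omega^c)$, where $\p_1$ also denotes the joint law of $(u,Y)$.

\begin{lem}\label{lem:good}
Under $\p_1$, $\max_j|p_j|=O_\p(M^{1/4})$. For a suitable $K=K(\delta)$, the probability that one of $(\Omega1)$, $(\Omega3)$, $(\Omega4)$ fails is at most $C\delta^{1/3}+o(1)$.
\end{lem}

\begin{proof}
For $u\in\caU$ and any $\delta>0$, symmetry gives
\begin{equation}\label{eq:p4}
\E_u[p_j^4;\|W_j\|_\infty\le2\delta b]\le3\gamma^4\big(\E[w^2;|w|\le2\delta b]\big)^2+Cm_4\le C\bar m .
\end{equation}
The variable $W_{(1)}/b$ is tight. Using \eqref{eq:p4} with a large constant in place of $\delta$, and taking a union bound over $j$, proves the first claim.

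Condition ($\Omega1$) holds w.h.p. The count in ($\Omega3$) has bounded mean, so for large $K$ this condition fails with probability at most $\delta$. Each summand in ($\Omega4$) has mean at most $C\delta^{4/3}+o(1)$. In (II) this follows from \eqref{eq:m} and \eqref{eq:p4}. In (I), the middle expression in \eqref{eq:p4} is at most $3\gamma^4+Cm_4$. Since $p_j\Rightarrow\caN(0,\gamma^2)$ uniformly in $u\in\caU$, the part with $|p_j|\le1/\delta$ contributes at least $3\gamma^4-C\delta^{4/3}-o(1)$, and we subtract it. Markov's inequality finishes the proof.
\end{proof}

From now on $K=K(\delta)$.

\subsection{A change of variables}

Fix $u,u'\in\caU$ whose overlap $\rho=\langle u,u'\rangle$ satisfies $\gamma|\rho|\le1/2$. For $x\in\R^M$, define
\begin{equation}\label{eq:pp}
p=\gamma\,\frac{\langle u+\gamma\rho u',x\rangle}{1-\gamma^2\rho^2},\qquad
p'=\gamma\,\frac{\langle u'+\gamma\rho u,x\rangle}{1-\gamma^2\rho^2},\qquad y(x)=x+pu+p'u',
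\end{equation}
\begin{equation}\label{eq:V}
V(x)=pp'\sum_iu_iu_i'\int_0^1\!\!\int_0^1h'(x_i+spu_i+s'p'u_i')\,\dd s\,\dd s' .
\end{equation}

\begin{lem}\label{lem:change}
We have $p=\kappa\langle u,y(x)\rangle$ and $p'=\kappa\langle u',y(x)\rangle$. Let $X$ be an $M\times N$ matrix with i.i.d.\ entries of density $g$. For every measurable $f\ge0$,
\[
\E_0[L_uL_{u'}f(Y)]=(1-\gamma^2\rho^2)^{-N}\,\E\Big[e^{\sum_jV(X_j)}f\big(y(X_1),\dots,y(X_N)\big)\Big].
\]
\end{lem}

\begin{proof}
Start from $y\in\R^M$, and put $p=\kappa\langle u,y\rangle$, $p'=\kappa\langle u',y\rangle$, and $x=y-pu-p'u'$. Then $\gamma\langle u,x\rangle=p-\gamma\rho p'$ and $\gamma\langle u',x\rangle=p'-\gamma\rho p$. Solving these equations gives \eqref{eq:pp}. The linear map $y\mapsto x$ has determinant $(1-\kappa)^2-\kappa^2\rho^2=(1-\gamma^2\rho^2)/(1+\gamma)^2$. By \eqref{eq:LR},
\[
\ell_u(y)\ell_{u'}(y)\prod_ig(y_i)=\frac1{(1+\gamma)^2}\prod_i\frac{g(x_i+pu_i)\,g(x_i+p'u_i')}{g(x_i+pu_i+p'u_i')}=\frac{e^{V(x)}}{(1+\gamma)^2}\prod_ig(x_i).
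\]
The last step uses $(\log g)''=-h'$. Now change variables in each column.
\end{proof}

\subsection{Columns without large entries}

Call an entry of $X$ \emph{heavy} if its absolute value exceeds $\delta b$. A column is \emph{heavy} if it contains a heavy entry, and \emph{light} otherwise. Put $P=\max(|p|,|p'|)$ and
\[
\caC=\Big\{x:\ \max_i\caE_1(x_i)\le N^{0.01},\ \ \sum_i\caE_1(x_i)^2\le C_0M,\ \ P\le RM^{1/4}\Big\}.
\]
Define
\[
A=\sqrt M\sum_iu_iu_i'(h'(x_i)-F),\qquad B=M\sum_iu_i^2u_i'h''(x_i),\qquad B'=M\sum_iu_iu_i'^2h''(x_i),
\]
and $\bar B=|B|+|B'|$. On $\caC$, the shifts in \eqref{eq:V} are $o(1)$. Also $\sum_i(u_i^4+u_i'^4)\caE_1(x_i)\le C/M$ by the Cauchy--Schwarz inequality. Taylor's formula therefore gives, on $\caC$,
\begin{equation}\label{eq:taylor}
V=U_0+U_1+U_2,\qquad U_0=F\rho\,pp',\qquad U_1=\frac{pp'A}{\sqrt M},\qquad |U_2|\le C\,\frac{P^3\bar B+P^4}M .
\end{equation}

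Let $\wt\E$ be the expectation under which the $x_i$ are i.i.d.\ with the law of $w$ conditioned on $\{|w|\le\delta b,\ \caE_1(w)\le N^{0.01}\}$. This law is symmetric.

\begin{lem}\label{lem:light}
Let $\epsilon\in(0,1]$ and $\Pi=U_0\one\{U_0>\epsilon\}$. For large $N$, uniformly in $u$ and $u'$,
\[
\wt\E\big[\one_\caC e^{V-\Pi}\big]\le1+F\rho\,\wt\E[pp']+\big(\tfrac12+2\epsilon\big)F^2\rho^2\,\wt\E[p^2p'^2]+\frac{C_{R,\epsilon}}M\big(m_2+\bar m+\bar m^{3/4}\big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: moments.} The conditioning removes a set of probability $O(N^{-2})$, so $\wt\E h'=F+o(1/N)$ by H\"older's inequality. Also $\wt\E h''=0$ by symmetry. Each of $A$, $B$, $B'$ is therefore a sum of independent terms bounded by $1$, with total variance $O(1)$ and total mean $o(M^{-1/2})$. For fixed $t$ this gives
\begin{equation}\label{eq:mgf}
\wt\E\,e^{t(|A|+\bar B)}\le C_t .
\end{equation}
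The same bound holds if some terms of the sums are omitted.

The function $A$ is even in each coordinate. Under the probability measure tilted by $e^{\pm tA}$, the coordinates thus remain independent and symmetric. Their densities change by a factor of at most $e^{2t}$. Expanding the fourth powers of the linear forms in \eqref{eq:pp} under these measures gives
\begin{equation}\label{eq:tilt}
\wt\E[P^4e^{t|A|}]\le C_t\bar m\qquad(t\ge0).
\end{equation}
Write $p=\sum_ic_ix_i$ and $p'=\sum_ic_i'x_i$, where $|c_i|+|c_i'|\le C\gamma(|u_i|+|u_i'|)$. By symmetry,
\begin{equation}\label{eq:ppA}
|\wt\E[pp'A]|=\Big|\sum_ic_ic_i'\,\wt\E[x_i^2A]\Big|
\le Cm_2\sum_i(u_i^2+u_i'^2)\big(\sqrt M|u_iu_i'|+M^{-1/2}\big)\le\frac{Cm_2}{\sqrt M}.
\end{equation}

\emph{Step 2: a pointwise bound.} Let $E=e^{U_0-\Pi}$. Checking the cases $U_0\le\epsilon$ and $U_0>\epsilon$ separately, we find
\[
E\le e,\qquad|E-1|\le e|U_0|,\qquad E\le1+U_0+\big(\tfrac12+\epsilon\big)U_0^2 .
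\]
Hence
\[
Ee^{U_1}=E+(e^{U_1}-1)+(E-1)(e^{U_1}-1)\le1+U_0+U_1+\big(\tfrac12+2\epsilon\big)U_0^2+C_\epsilon U_1^2e^{2|U_1|}.
\]
On $\caC$ we have $|U_1|\le R^2|A|$. We also have $|U_2|\le s+s'$, where $s=CP^4/M\le C_R$ and $s'=CP^3\bar B/M\le C_R\bar B$. Thus
\[
e^{U_2}-1\le(e^s-1)+e^s(e^{s'}-1)\le\frac{C_R}M\big(P^4+P^3e^{C_R\bar B}\big).
\]
Combining these bounds, we obtain with $C'=C_{R,\epsilon}\ge2$ that
\[
\one_\caC e^{V-\Pi}\le1+U_0+U_1+\big(\tfrac12+2\epsilon\big)U_0^2+\frac{C'}M\Big(P^4e^{C'|A|}+P^3e^{C'(|A|+\bar B)}\Big).
\]
This inequality also holds off $\caC$, because its right side is at least $1+U_0+U_0^2/2+U_1+U_1^2>0$.

Take expectations. Use \eqref{eq:ppA} for $U_1$ and \eqref{eq:tilt} for the term with $P^4$. For the term with $P^3$, use H\"older's inequality with \eqref{eq:mgf} and \eqref{eq:tilt}.
\end{proof}

\subsection{Reduction to the heavy columns}

Let $V^{\mathrm h}$ be the sum of $V(X_j)$ over the heavy columns. Let $\caD$ be the event that $X$ has at most $K$ heavy entries and that every heavy column lies in $\caC$. In regime (II), $\caD$ requires in addition that
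\[
S_\delta^N(u,X)\le R_N,\qquad S_\delta^N(u',X)\le R_N,\qquad\text{where } R_N:=R\big(1+2/(\delta b)\big)^3\to R .
\]
The event $\caD$ depends only on the heavy columns.

\begin{prop}\label{prop:second}
Let $\epsilon\in(0,1]$ in regime (I) and $\epsilon=1$ in regime (II). For large $N$ and all $u,u'\in\caU$ with $\gamma|\rho|\le1/2$ and $F|\rho|r_\delta^2\le\epsilon$,
\begin{equation}\label{eq:reduce}
\E_0[\wh L_u\wh L_{u'}]\le e^\Upsilon\,\E\big[\one_\caD e^{V^{\mathrm h}}\big],\qquad
\Upsilon=\begin{cases}\frac12N\rho^2\big(\Theta+C(\epsilon+\rho^2+\delta/\epsilon)\big)+C_{R,\epsilon}&\text{in (I)},\\[2pt]
C_R\,\delta\,(1+M\rho^2)&\text{in (II)}.\end{cases}
\end{equation}
Moreover,
\begin{equation}\label{eq:crude}
\E\big[\one_\caD e^{2V^{\mathrm h}}\big]\le\exp\big(C_{R,K}(1+\sqrt M|\rho|)\big).
\end{equation}
\end{prop}

In regime (II) the two conditions on $\rho$ hold automatically for large $N$, since $\gamma\to0$ and $r_\delta=0$.

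\begin{proof}
Apply Lemma \ref{lem:change} with $f$ the indicator that both $(u,Y)$ and $(u',Y)$ lie in $\Omega$. The matrices $W$ attached to $u$ and to $u'$ have columns $X_j+p_j'u'$ and $X_j+p_ju$. Suppose that $f=1$. By ($\Omega1$) and ($\Omega2$), both matrices differ from $X$ by at most $1$ in each entry. Hence every column of $X$ lies in $\caC$, and $\caD$ holds by ($\Omega3$) and ($\Omega5$).

A light column of $X$ has $\|W_j\|_\infty\le2\delta b$ for both spikes. If $U_0>\epsilon$, then $|pp'|>r_\delta^2$, and so $P>r_\delta$. Thus ($\Omega4$) for $u$ and for $u'$ gives
\[
\sum_{j\text{ light}}\Pi(X_j)\le\frac{F^2\rho^2}\epsilon\sum_{j\text{ light}}P_j^4\one\{P_j>r_\delta\}\le\frac{2F^2\delta M\rho^2}\epsilon .
\]
Given the heavy columns, the light columns are i.i.d.\ and conditioned to be light. The expectation of $\one_\caC e^{V-\Pi}$ for such a column is at most its $\wt\E$-expectation. Therefore
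\begin{equation}\label{eq:product}
\E_0[\wh L_u\wh L_{u'}]\le e^{2F^2\delta M\rho^2/\epsilon}\left(\frac{\max\big(1,\wt\E[\one_\caC e^{V-\Pi}]\big)}{1-\gamma^2\rho^2}\right)^{N}\E\big[\one_\caD e^{V^{\mathrm h}}\big].
\end{equation}
With $s^2=\wt\E x_1^2$ and the coefficient vectors $c,c'$ of $p,p'$, we have
\[
\wt\E[pp']=s^2\gamma^2\rho\,\frac{1+2\gamma+\gamma^2\rho^2}{(1-\gamma^2\rho^2)^2},\qquad
\wt\E[p^2p'^2]\le s^4\big(\|c\|^2\|c'\|^2+2\langle c,c'\rangle^2\big)+Cm_4 .
\]

In (I), $s^2\to1$, and the second expression is at most $\gamma^4+C(\rho^2+m_4)+o(1)$. By Lemma \ref{lem:light} and \eqref{eq:m}, the logarithm of the fraction in \eqref{eq:product} is at most
\[
\rho^2\Big(\gamma^2+F\gamma^2(1+2\gamma)+\tfrac12F^2\gamma^4+C(\epsilon+\rho^2+\delta)\Big)+\frac{C_{R,\epsilon}}M .
\]
The first three terms in the bracket sum to $\Theta/2$. In (II), $\gamma\to0$ and $s^2\gamma^2\le2m_2\to0$. By \eqref{eq:m}, the same logarithm is then at most $C\delta\rho^2+C_R\delta/M$. This proves \eqref{eq:reduce}.

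On $\caC$, \eqref{eq:taylor} gives $V\le FR^2\sqrt M|\rho|+C_R(1+|A|+\bar B)$. On $\caD$ there are at most $K$ heavy entries, and each contributes at most $1$ to each of $A$, $B$, $B'$. Condition on the heavy entries and apply \eqref{eq:mgf} to the remaining entries of each heavy column. This gives \eqref{eq:crude}.
\end{proof}

\section{Proof of contiguity in Theorem \ref{thm:dichotomy}(b)}\label{app:contig}

We work in regime (I). Proposition \ref{prop:second} covers small overlaps. The next lemma covers the others.

\begin{lem}\label{lem:far}
For every $\epsilon_1>0$ there is $\Omega'\subset\Omega$ with $\p_1(\Omega\setminus\Omega')\to0$ such that, for large $N$ and all $u,u'\in\caU$,
\[
\E_0\big[L_uL_{u'}\one_{\Omega'}(u,Y)\one_{\Omega'}(u',Y)\big]\le\exp\big(N(\Theta\rho^2/2+3\epsilon_1)\big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: a Gaussian computation.} Let
\[
\varphi(x)=\Big(x,\frac{h(x)-x}{\sqrt{F-1}}\Big)^T,\qquad \mathbf f=(1,\sqrt{F-1})^T,\qquad \mathsf A=I+\gamma\,\mathbf f\,(1,0).
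\]
If $F=1$, omit the second coordinate throughout. The vector $\varphi(w)$ has mean zero and identity covariance, and $h=\langle\mathbf f,\varphi\rangle$. Let $\lambda_\pm>-1$ be the eigenvalues of $\mathsf D=\mathsf A\mathsf A^T-I$, with $\lambda_-=0$ if $F=1$. From the trace and the determinant of $\mathsf A\mathsf A^T$,
\[
t:=\lambda_++\lambda_-=2\gamma+\gamma^2F,\qquad d:=-\lambda_+\lambda_-=\gamma^2(F-1)\in[0,t],\qquad \lambda_+^2+\lambda_-^2=\Theta .
\]
For $q\in[0,1]$, let $e^{\psi_q}$ be the density of $\caN(0,I+q\mathsf D)$ with respect to $\caN(0,I)$. Since $\mathsf A^{-1}=I-\kappa\,\mathbf f\,(1,0)$,
\begin{equation}\label{eq:psi1}
\psi_1(\eta)=-\log(1+\gamma)+\kappa\eta_1\langle\mathbf f,\eta\rangle-\tfrac12\kappa^2F\eta_1^2 .
\end{equation}
If $\eta'$ has law $\caN(\rho\eta,(1-\rho^2)I)$ given $\eta$, then
\begin{equation}\label{eq:mehler}
\E[e^{\psi_1(\eta')}\mid\eta]=e^{\psi_{\rho^2}(\eta)} .
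\end{equation}
Indeed, take a standard Gaussian pair with correlation $\rho$ and tilt it by $e^{\psi_1(\eta')}$. The law of $\eta$ becomes $\caN(0,I+\rho^2\mathsf D)$.

For $\eta\sim\caN(0,I+\mathsf D)$, the inequality $\log(1+x)\ge x/(1+x)$ gives
\begin{equation}\label{eq:meanpsi}
\E\psi_q(\eta)=\frac12\sum_\pm\Big(\frac{q\lambda_\pm(1+\lambda_\pm)}{1+q\lambda_\pm}-\log(1+q\lambda_\pm)\Big)
\le\frac q2\sum_\pm\frac{\lambda_\pm^2}{1+q\lambda_\pm}\le\frac{q\Theta}2 .
\end{equation}
The last step holds because $\sum_\pm\lambda_\pm^3/(1+q\lambda_\pm)\ge0$. Over a common denominator, its numerator is $t^3+3td-qd(t^2+2d)$, which is nonnegative since $d\le t$.

\emph{Step 2: the event $\Omega'$.} Let $z_j=\sum_iu_i\varphi(W_{ij})$ and $\psi_q^s=\max(\psi_q,-s)$. Let $\Omega'$ be the part of $\Omega$ on which
\begin{equation}\label{eq:Omega'}
\sum_j\big(\log\ell_u(Y_j)-s\big)_+\le\epsilon_1N,\qquad
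\sum_j\psi^s_q(\mathsf Az_j)\le N\Big(\frac{q\Theta}2+\epsilon_1\Big)\quad\text{for all }q\in[0,1].
\end{equation}
Under $\p_u$, the $z_j$ are i.i.d.\ with identity covariance, and $z_1\Rightarrow\caN(0,I)$ uniformly in $u\in\caU$. So $\|z_1\|^2$ is uniformly integrable. The law of large numbers therefore applies to every continuous function of $z_j$ of at most quadratic growth, with the Gaussian mean as its limit.

On $\Omega$, Taylor's formula and $\sum_iu_i^2\caE_2(W_{ij})\le C$ give $\log\ell_u(Y_j)\le C\|z_j\|^2$. Both $|\psi_q(\eta)|$ and $|\partial_q\psi_q(\eta)|$ are at most $C(1+\|\eta\|^2)$, so the law of large numbers for $\psi_q^s$ is uniform in $q$. By \eqref{eq:meanpsi}, we get $\p_1(\Omega\setminus\Omega')\to0$ if the constant $s$ is large enough.

\emph{Step 3: the bound.} Use the first inequality of \eqref{eq:Omega'} for $u'$, and the second for $u$ with $q=\rho^2$. The expectation in the lemma is then at most
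\[
e^{N(\Theta\rho^2/2+2\epsilon_1)}\,\Big(\E_u\Big[\min\big(\ell_{u'}(Y_1),e^s\big)\,e^{-\psi^s_{\rho^2}(\mathsf Az_1)}\Big]\Big)^N .
\]
It suffices to show that the inner expectation is at most $1+o(1)$, uniformly in $u,u'\in\caU$. For this we may take any sequence of pairs along which $\rho$ converges.

Let $z=\sum_iu_i\varphi(W_{i1})$ and $z'=\sum_iu_i'\varphi(W_{i1})$. Put $\eta=\mathsf Az$ and $\eta'=z'+\rho p_1\mathbf f=\rho\eta+(z'-\rho z)$. Since $Y_1=W_1+p_1u$ with $p_1=O_\p(1)$, Taylor's formula and the law of large numbers give
\[
\langle u',Y_1\rangle=\eta_1',\qquad \sum_iu_i'h(Y_{i1})=\langle\mathbf f,\eta'\rangle+o_\p(1),\qquad \sum_iu_i'^2h'(Y_{i1})=F+o_\p(1).
\]
Expanding \eqref{eq:LR} to second order and comparing with \eqref{eq:psi1}, we get $\log\ell_{u'}(Y_1)=\psi_1(\eta')+o_\p(1)$. By the central limit theorem, $(\eta,\eta')$ converges to a Gaussian pair as in \eqref{eq:mehler}. The integrand is bounded by $e^{2s}$, so its expectation converges. The limit is at most $\E\,e^{\psi_1(\eta')-\psi_{\rho^2}(\eta)}=1$.
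\end{proof}

\begin{proof}[Proof of contiguity]
Let $\Theta<d_0$, and fix $\theta\in(\Theta/d_0,1)$. Choose $\epsilon$ small, then $\delta$ small, and then $\rho_0>0$ small, so that
\[
\Theta+C(\epsilon+\rho_0^2+\delta/\epsilon)<\theta d_0,\qquad \gamma\rho_0\le\tfrac12,\qquad F\rho_0r_\delta^2\le\epsilon .
\]
Let $R>1$ be arbitrary, and let $L'=\int L_u\one_{\Omega'}(u,Y)\,\dd\pi(u)$. We split $\E_0L'^2$ according to the overlap.

By \eqref{eq:reduce} and \eqref{eq:crude}, the pairs with $|\rho|\le\rho_0$ contribute at most
\[
\E\exp\big(\theta M\rho^2/2+C_{R,K,\epsilon}(1+\sqrt M|\rho|)\big).
\]
This is bounded, by \eqref{eq:overlap}. Fix $\theta'\in(\theta,1)$. By Lemma \ref{lem:far} and \eqref{eq:overlap}, the other pairs contribute at most
\[
(1-\theta')^{-1/2}\exp\big(3\epsilon_1N-(\theta'-\theta)M\rho_0^2/2\big).
\]
This tends to zero if $\epsilon_1$ is small. So $\E_0L'^2=O(1)$.

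Suppose that $\p_0(A_N)\to0$. Then
\[
\p_1(A_N)\le\p_1(\Omega'^c)+\big(\p_0(A_N)\,\E_0L'^2\big)^{1/2}=\p_1(\Omega^c)+o(1).
\]
By Lemma \ref{lem:good}, $\limsup\p_1(\Omega^c)$ can be made arbitrarily small by taking $R$ large and $\delta$ small. Hence $\p_1(A_N)\to0$.
\end{proof}

\section{Proofs of Theorems \ref{thm:LR} and \ref{thm:test}}\label{app:limit}

If $\tau_N\to\infty$, regular variation gives \eqref{eq:super}, and Theorem \ref{thm:KS} applies. From now on we work in regime (II). Put
\[
S_\delta=\sum_{l:\,\xi_l>\delta}|v_l|^3,\qquad S=\sum_{l\ge1}|v_l|^3 .
\]
Since $\Gamma_l\sim l$ and $\alpha<3$, the sum $S$ is finite almost surely. The law of $S_\delta$ has no atom in $(0,\infty)$. Primed quantities are built from the same $\xi$ and an independent copy $\sigma'$ of $\sigma$. We put $q_l=v_lv_l'$, and $G$ denotes an independent standard Gaussian variable.

\subsection{Convergence of the statistics}

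\begin{lem}\label{lem:stat}
Under $\bH_0$, $\bT_n^N$ converges in law to $\bT_n$ under $\Q_0$. Under $\bH_1$, for each $\delta>0$, the pair $(\bT_n^N,S_\delta^N(u,W))$ converges in law to $(\bT_n,S_\delta)$ under $\Q_1$.
\end{lem}

\begin{proof}
We treat $\bH_1$. For $\bH_0$, set $p_j=0$ below. By Lemma \ref{lem:good}, $\max|Y_{ij}-W_{ij}|\to0$ in probability. The gaps between the top values $W_{(l)}$ are of order $a_N$. So w.h.p.\ the $n$ largest entries of $Y$ and of $W$ have the same positions $(k_l,j_l)$.

Put $v_l^N=\sqrt Mu_{k_l}W_{k_lj_l}/b$. Then $(\xi_l^N,v_l^N)_{l\le n}\Rightarrow(\xi_l,v_l)_{l\le n}$. Take $\wt W$ from Lemma \ref{lem:couple}. W.h.p.\ no entry of $\wt W$ exceeds $b$ in absolute value. Since $m_2\to0$, Chebyshev's inequality gives $\gamma\sum_{i\ne k_l}u_i\wt W_{il}\to0$ in probability. Thus
\begin{equation}\label{eq:pv}
M^{-1/4}p_{j_l}=v_l^N+o_\p(1).
\end{equation}

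Define functions on $\R^n$ by $f_{ll}(x)=J^{-1/2}(g''/g)(x_l)$ and $f_{lm}(x)=h(x_l)h(x_m)/F$ for $l<m$. Under $g^{\otimes n}$ they are centered and orthonormal. They are even under $x\mapsto-x$, so their gradients are centered too.

Let $\mathbf p=(p_{j_l})_{l\le n}$, and let $\wt W_{i\cdot}$ be the $i$-th row of $\wt W$. By \eqref{eq:env}, the rows $k_1,\dots,k_n$ contribute $o_\p(1)$ to $Z_{lm}^N$. Taylor's formula gives
\[
Z_{lm}^N=\frac1{\sqrt M}\sum_i\Big(f_{lm}(\wt W_{i\cdot})+u_i\,\mathbf p^T\nabla f_{lm}(\wt W_{i\cdot})+\frac{u_i^2}2\,\mathbf p^T\nabla^2f_{lm}(\wt W_{i\cdot})\,\mathbf p\Big)+o_\p(1),
\]
because the remainder is $O_\p(M^{-1/2}\|\mathbf p\|^3\sum_i|u_i|^3)=O_\p(M^{-1/4})$.

The first sums converge jointly to independent standard Gaussians, and they are independent of $u$ and of the largest entries. The second sum is $O_\p(M^{-1/4})$, since $\sum_iu_i\nabla f_{lm}(\wt W_{i\cdot})=O_\p(1)$. In the third, $\sum_iu_i^2\nabla^2f_{lm}(\wt W_{i\cdot})\to\E\nabla^2f_{lm}$ in probability. Now use $\E h=0$, $\E h'=F$, $\E(g''/g)''=J$, and \eqref{eq:pv}. The third sum equals $Fv_l^Nv_m^N+o_\p(1)$ for $l<m$, and $\frac12\sqrt J(v_l^N)^2+o_\p(1)$ for $l=m$.

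The number of entries above $\delta b$ is tight. Since $n$ is arbitrary, the joint convergence with $S_\delta^N$ follows.
\end{proof}

\subsection{The limiting second moment}

Define
\[
I_R=\E\Big[\one\{S\le R,\ S'\le R\}\prod_{l\ge1}\cosh(FGq_l)\,e^{\beta q_l^2}\Big].
\]
Suppose that $\sum|v_l|^3\le R$ and $\sum|v_l'|^3\le R$ over some set of indices. Over the same set, $\sum|q_l|^{3/2}\le R$ and $\sum q_l^2\le R^{4/3}$. Since $\log\cosh x\le|x|^{3/2}$,
\begin{equation}\label{eq:dom}
\prod_l\cosh(FGq_l)\,e^{\beta q_l^2}\le\exp\big(R|FG|^{3/2}+|\beta|R^{4/3}\big).
\end{equation}
The right side remains integrable after multiplication by $e^{G^2/4}$. In particular $I_R<\infty$.

\begin{lem}\label{lem:IR}
For every $R>1$, we have $\limsup_{\delta\to0}\limsup_N\E_0\wh L^2\le I_R$.
\end{lem}

\begin{proof}
Let $u,u'\sim\pi$ and $X$ be independent. Apply Lemma \ref{lem:couple} to $X$, and consider the column $x$ that contains its $l$-th largest entry. By \eqref{eq:pp}, $\gamma\to0$, and the argument for \eqref{eq:pv}, the pair $M^{-1/4}(p,p')$ converges in law to $(v_l,v_l')$. This convergence is joint over finitely many $l$, and joint with $\sqrt M\rho\Rightarrow G$. Expanding \eqref{eq:V} one order beyond \eqref{eq:taylor} gives
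\[
V=U_0+U_1+\frac{pp'(pB+p'B')}{2M}+pp'\sum_iu_iu_i'h'''(x_i)\Big(\frac{p^2u_i^2}6+\frac{pp'u_iu_i'}4+\frac{p'^2u_i'^2}6\Big)+o_\p(1).
\]
Here the remainder is $O_\p(M^{5/4}M^{-3/2}N^{0.01})$. The third term is $O_\p(M^{-1/4})$. Since $M\sum u_i^2u_i'^2\to1$, while $M\sum u_i^3u_i'$ and $M\sum u_iu_i'^3$ tend to zero, the fourth term converges to $\frac14q_l^2\,\E h'''$.

By Lindeberg's theorem, applied conditionally on $u$, $u'$, and the largest entries, the variables $A$ of these columns converge to i.i.d.\ $\caN(0,\Var h')$ variables $A_l$. These are independent of the other limits. Hence, jointly with $\sqrt M\rho$, $S_\delta^N(u,X)$, and $S_\delta^N(u',X)$,
\[
V^{\mathrm h}\Rightarrow\sum_{l:\,\xi_l>\delta}\Big(FGq_l+A_lq_l+\tfrac14q_l^2\,\E h'''\Big).
\]

For small $\delta$, \eqref{eq:crude} and \eqref{eq:overlap} show that $\one\{u,u'\in\caU\}\one_\caD e^{\Upsilon+V^{\mathrm h}}$ is bounded in $L^2$. We may therefore integrate \eqref{eq:reduce} over $u,u'$ and pass to the limit. Average over the $A_l$ using \eqref{eq:beta}, and then over the signs of the $\sigma_l$. This gives
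\[
\limsup_N\E_0\wh L^2\le\E\Big[e^{C_R\delta(1+G^2)}\one\{S_\delta\le R,\ S_\delta'\le R\}\prod_{l:\,\xi_l>\delta}\cosh(FGq_l)\,e^{\beta q_l^2}\Big].
\]
By \eqref{eq:dom} and dominated convergence, the right side tends to $I_R$ as $\delta\to0$.
\end{proof}

\begin{lem}\label{lem:limit}
We have $\Lambda_n\to\Lambda$ in $L^1(\Q_0)$. For every $R>1$ there is a function $\wh\Lambda$ of $(\xi,Z)$ such that
\[
\E_{\Q_0}\wh\Lambda^2=I_R,\qquad \E_{\Q_0}|\Lambda-\wh\Lambda|\le\p(S>R),\qquad
\E_{\Q_0}[f(\bT_n)\wh\Lambda]=\E_{\Q_1}[f(\bT_n);S\le R]
\]
for all $n$ and all bounded measurable $f$.
\end{lem}

\begin{proof}
Let $\wh\Lambda_n$ be \eqref{eq:Lambda} with the indicator of $\{\sum_{l\le n}|v_l|^3\le R\}$ inserted inside $\E_\sigma$. By \eqref{eq:beta},
\[
\sum_{l\le m\le n}\mu_{lm}\mu_{lm}'=F^2\sum_{l<m\le n}q_lq_m+\frac J4\sum_{l\le n}q_l^2=\frac{F^2}2\Big(\sum_{l\le n}q_l\Big)^2+\beta\sum_{l\le n}q_l^2 .
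\]
Integrate over $Z$, write the exponential of the square as an average over $G$, and average over signs. For $n\le n'$ this gives
\[
\E_{\Q_0}[\wh\Lambda_n\wh\Lambda_{n'}]=\E\Big[\one\Big\{\sum_{l\le n}|v_l|^3\le R,\ \sum_{l\le n'}|v_l'|^3\le R\Big\}\prod_{l\le n}\cosh(FGq_l)\,e^{\beta q_l^2}\Big].
\]
By \eqref{eq:dom}, the right side tends to $I_R$ as $n,n'\to\infty$. So $\wh\Lambda_n$ is Cauchy in $L^2$, and its limit $\wh\Lambda$ has second moment $I_R$.

We have $0\le\wh\Lambda_n\le\Lambda_n$ and $\E_{\Q_0}(\Lambda_n-\wh\Lambda_n)\le\p(S>R)$. As $R$ is arbitrary, $(\Lambda_n)$ is uniformly integrable. This gives the $L^1$ convergence and the bound on $\Lambda-\wh\Lambda$. For the last identity, let $n'\to\infty$ in
\[
\E_{\Q_0}[f(\bT_n)\wh\Lambda_{n'}]=\E_{\Q_1}\Big[f(\bT_n);\sum_{l\le n'}|v_l|^3\le R\Big].\qedhere
\]
\end{proof}

\subsection{Completion of the proofs}

\emph{Convergence of $L$.} Fix $R>1$. Outside an event of $\p_1$-probability $o(1)$, condition ($\Omega2$) follows from ($\Omega4$) and ($\Omega5$). Indeed, a column with $\|W_j\|_\infty\le2\delta b$ has $p_j^4\le\delta M$. The other columns have $|p_j|\le(R^{1/3}+o_\p(1))M^{1/4}$ by \eqref{eq:pv}. By Lemma \ref{lem:good}, $\Omega$ therefore differs from the event ($\Omega5$) by a set of probability at most $C\delta^{1/3}+o(1)$.

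For bounded continuous $f$, Lemma \ref{lem:stat} now gives
\begin{equation}\label{eq:cross}
\limsup_N\Big|\E_0[\wh Lf(\bT_n^N)]-\E_{\Q_1}[f(\bT_n);S_{\delta/2}\le R]\Big|\le C\|f\|_\infty\delta^{1/3}.
\end{equation}
By Lemma \ref{lem:limit}, the second expectation tends to $\E_{\Q_0}[f(\bT_n)\wh\Lambda]$ as $\delta\to0$.

Given $\epsilon>0$, choose $n$ and a bounded continuous $f$ with $\E_{\Q_0}(f(\bT_n)-\wh\Lambda)^2\le\epsilon^2$. This choice does not depend on $\delta$. By \eqref{eq:cross} and Lemmas \ref{lem:stat}--\ref{lem:limit},
\[
\limsup_{\delta\to0}\limsup_N\E_0\big(\wh L-f(\bT_n^N)\big)^2\le I_R-2\E_{\Q_0}[f(\bT_n)\wh\Lambda]+\E_{\Q_0}f(\bT_n)^2\le\epsilon^2 .
\]
Taking the constant function $1$ in \eqref{eq:cross} shows that $\limsup_{\delta\to0}\limsup_N\E_0|L-\wh L|\le\p(S>R)$. Consequently,
\[
\limsup_N\E_0|L-f(\bT_n^N)|\le\epsilon+\p(S>R),\qquad \E_{\Q_0}|\Lambda-f(\bT_n)|\le\epsilon+\p(S>R).
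\]
Under $\bH_0$ we have $f(\bT_n^N)\Rightarrow f(\bT_n)$. Since $\epsilon$ and $R$ are arbitrary, $L\Rightarrow\Lambda$. It follows that $\err_N=\E_0\min(L,1)\to e(\tau)$. Lemma \ref{lem:limit} gives $\E_{\Q_0}\Lambda=1$.

\emph{The test.} Let $\tau>0$. The function $\Lambda_n$ is continuous, by dominated convergence and $\mu Z-\mu^2/2\le Z^2/2$. It is strictly increasing in $Z_{11}$, so $\{\Lambda_n=1\}$ is a null set for both $\Q_0$ and $\Q_1$. By Lemma \ref{lem:stat}, the error of Algorithm \ref{alg} converges to
\[
\Q_0(\Lambda_n>1)+\Q_1(\Lambda_n\le1)=e_n(\tau).
\]
By Jensen's inequality and martingale convergence, $e_n(\tau)$ decreases to $e(\tau)$. This proves Theorem \ref{thm:test}.

\emph{Properties of $e$.} If $\tau=0$, then $\Lambda=1$ and $e(0)=1$. For $\tau>0$, we have $e(\tau)>0$ because $\E_{\Q_0}\Lambda=1$. We have $e(\tau)\le e_1(\tau)<1$ because $\Lambda_1$ has mean one and is not constant. Finally, $\mu_{11}=\frac12\sqrt J\,\tau^2\Gamma_1^{-2/\alpha}\sigma_1^2$. So in the limiting problem, the error of the test that rejects when $Z_{11}>\tau$ tends to zero as $\tau\to\infty$. Hence $e(\tau)\to0$. This completes the proof of Theorem \ref{thm:LR}. \qed

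\end{document}
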